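# The Mann bound for the general split problem of demicontractive operators with many linear maps is optimal exactly from dimension six

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies the general split common fixed point problem in which $m$ linear maps share one demicontractive operator $T$ on $\mathbb R^d$. The maps have norm at most one, a solution lies in the unit ball, and only evaluations of $T$ are counted. A Mann algorithm brings all residuals down to $\varepsilon$ with $O(m\varepsilon^{-2})$ evaluations. For fixed $d$, small $\varepsilon$ and $m\ge\varepsilon^{-3}$, we prove that this order is optimal among deterministic methods if and only if $d\ge6$. The optimal order is $m\varepsilon^{-3/2}$ for $d=5$ and, up to a logarithm, $m\varepsilon^{-1}$ for $d=4$. The lower bounds lose one logarithm for methods that use finitely many random bits. In contrast, for strictly pseudocontractive $T$ and $d\ge2$, the optimal deterministic order is $\min\{m,\varepsilon^{-(d-1)/2}\}$ up to a logarithm.

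*Keywords:* general split common fixed point problem, demicontractive operator, Mann algorithm, oracle complexity

*2020 MSC:* 47J25, 47H10, 65K10, 68Q17.

## 1. Introduction

The Split Feasibility Problem of Censor and Elfving [8] asks for $x\in C$ with $Ax\in Q$, where $C,Q$ are closed convex sets and $A$ is a bounded linear map. Its standard solver is the CQ algorithm of Byrne [5]. Censor and Segal [9] replaced the sets by the fixed point sets of operators $U$ and $T$, and Moudafi [18] treated demicontractive operators. Kangtunyakarn [17] required two images $Ax$ and $Bx$ to lie in the same set $Q$.

Charoensawan and Suparatulatorn [10] combined these ideas in the General Split Common Fixed Point Problem (GSCFP), which asks for $x\in Fix(U)$ with $Ax,Bx\in Fix(T)$. They proved weak convergence of the following method under demiclosedness and step size conditions.

**Algorithm 1.1** [10]. Starting from any $x_0$, put
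$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big[Ux_n-\tau\big(A^*(I-T)Ax_n+B^*(I-T)Bx_n\big)\big].$$

The distinctive feature of the GSCFP is that the same $T$ appears in both constraints. Algorithm 1.1 does not exploit this: it evaluates $T$ at every image in every step. To measure what could be saved, we let the number of maps vary and seek
$$x\in Fix(U)\quad\text{such that}\quad A_1x,\dots,A_mx\in Fix(T),\tag{1}$$
where $T$ acts on a fixed space $\mathbb R^d$. Suppose that $\|A_i\|\le1$ and that a solution lies in the unit ball. The argument of [10] then yields a Mann method that reaches residuals $\varepsilon$ with $O(m\varepsilon^{-2})$ evaluations of $T$. We call this the *Mann bound*.

Earlier results suggest that this bound should be far from optimal. The classical lower bound $\varepsilon^{-2}$ of Nemirovski and Yudin [19] needs an unknown function of a growing number of variables. For fixed $m$ and $d$, the center of gravity method needs only $O(\log(1/\varepsilon))$ evaluations. Dong et al. [11] optimize over $m$ coupled convex constraints of bounded dimension, each containing a ball, with nearly linearly many separation queries. For the maximum of $m$ convex Lipschitz functions in any dimension, Carmon et al. [7] give a randomized method with $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-8/3})$ queries, and a lower bound $\Omega(m\varepsilon^{-2/3})$.

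In this work we show that no such saving is possible for (1), even with a single continuous operator on $\mathbb R^6$. For small $\varepsilon$ and $m\ge\varepsilon^{-3}$, the optimal deterministic number of evaluations has the following order. A star means "up to a factor $\log(1/\varepsilon)$".

| Class of $T$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|
| demicontractive | $m\varepsilon^{-1}$ (\*) | $m\varepsilon^{-3/2}$ | $m\varepsilon^{-2}$ |
| strictly pseudocontractive | $\varepsilon^{-3/2}$ (\*) | $\varepsilon^{-2}$ (\*) | $\varepsilon^{-(d-1)/2}$ (\*) |

For $d\ge4$ and $m\le\min\{\varepsilon^{-(d-2)/2},\varepsilon^{-2}\}$, the two rows become $m^2$ and $m$, up to logarithms. Thus the passage from nonexpansive to demicontractive operators, which leaves the convergence theorem of [10] intact, changes the cost of the problem polynomially. To our knowledge, these bounds are new.

Section 2 collects the tools. Section 3 proves the lower bound (Theorem 3.4) and the upper bounds (Theorems 3.8 and 3.10). Section 4 gives two examples, one of which supplies the lower bound in the second row.

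## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $e_1,\dots,e_d$ for the standard basis, $P_C$ for the metric projection, and $h_C(u)=\sup_{y\in C}\langle u,y\rangle$ for the support function.

**Definition 2.1.** [16] Let $k\in[0,1)$ and $F=\frac{1-k}2(I-T)$. An operator $T$ with $Fix(T)\ne\emptyset$ is *$k$-demicontractive* if
$$\langle Fy,y-z\rangle\ge\|Fy\|^2\quad\text{for all }y\text{ and all }z\in Fix(T).\tag{2}$$
It is *$k$-strictly pseudocontractive* if $\langle Fy-Fy',y-y'\rangle\ge\|Fy-Fy'\|^2$ for all $y,y'$.

Nonexpansive operators are strictly pseudocontractive. A point $z$ that satisfies the inequality in (2) for all $y$ is fixed, as $y=z$ shows. Hence $Fix(T)$ is closed and convex. Also, (2) gives $\|Fy\|\le\operatorname{dist}(y,Fix(T))$.

**Lemma 2.2.** Let $W\subset\mathbb R^D$ be a convex body with centroid $g$.

(i) [15] A closed half-space that does not have $g$ in its interior contains at most the fraction $1-1/e$ of the volume of $W$.

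(ii) [1] We have $g-W\subset D(W-g)$.

**Lemma 2.3.** [3] For $D\ge2$ and $0<r\le1$, the nonempty compact convex subsets of the unit ball of $\mathbb R^D$ can be partitioned into at most $\exp(c_Dr^{-(D-1)/2})$ classes of Hausdorff diameter at most $r$.

We also use the fact that, for $0<r\le1$, a maximal $r$-separated subset of the unit sphere of $\mathbb R^D$ is an $r$-net whose size has order $r^{-(D-1)}$.

## 3. Main Results

The following assumptions are in force:

- $\mathcal H_1$ is a real Hilbert space, $m\ge2$, and $A_1,\dots,A_m:\mathcal H_1\to\mathbb R^d$ are linear with $\|A_i\|\le1$;
- $U:\mathcal H_1\to\mathcal H_1$ and $T:\mathbb R^d\to\mathbb R^d$ are $k$-demicontractive;
- $I-U$ and $I-T$ are demiclosed at zero;
- problem (1) has a solution of norm at most one.

An *$\varepsilon$-solution* is a point $x$ with $\|x-Ux\|\le\varepsilon$ and $\|(I-T)A_ix\|\le\varepsilon$ for all $i$.

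A *method* knows all the data except $T$. It evaluates $T$ at adaptively chosen points of $\mathbb R^d$, called queries, and then returns a point. All other computation is exact and free. A *randomized method* first draws a seed from a finite set of any size, and must succeed with probability at least $2/3$ on every instance. We may assume that methods are defined for all sequences of answers.

Let $N_d(m,\varepsilon)$ and $N_d^{\rm ran}(m,\varepsilon)$ be the least worst-case numbers of evaluations with which deterministic and randomized methods find an $\varepsilon$-solution. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide constants that depend only on $d$ and $k$. We assume $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/40$ depends only on $d$, and we put
$$\Gamma_d=\min\{\varepsilon^{-(d-2)/2},\varepsilon^{-2}\}.$$

The Mann bound comes from keeping only the largest residual in Algorithm 1.1.

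**Algorithm 3.1.** Let $x_0=0$ and $\alpha=(1-k)/4$. Choose $i_n$ to maximize $\|(I-T)A_ix_n\|$, and put
$$x_{n+1}=(1-\alpha)x_n+\alpha\big[Ux_n-A_{i_n}^*(I-T)A_{i_n}x_n\big].$$

**Proposition 3.1.** *Algorithm 3.1 finds an $\varepsilon$-solution with at most $m(1+8(1-k)^{-2}\varepsilon^{-2})$ evaluations.*

*Proof.* We follow [10]. Let $z$ solve (1) with $\|z\|\le1$, and put $a_n=\|x_n-Ux_n\|^2+\|(I-T)A_{i_n}x_n\|^2$. By (2),
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\alpha(1-k)a_n+2\alpha^2a_n=\|x_n-z\|^2-\tfrac{(1-k)^2}8a_n.$$
Each step costs $m$ evaluations, and $a_n>\varepsilon^2$ unless $x_n$ is an $\varepsilon$-solution. $\square$

The next lemma is the key to the lower bound. It implies that, for generic maps, evaluations made to test one point are almost useless for testing others. In coding theory it would be called a list recovery bound; see [2] for related bounds with lists of fixed size. Its random sampling step is in the spirit of [6].

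**Lemma 3.2.** *Let $D\ge3$, and let $\phi_1,\dots,\phi_m$ be linear forms on $\mathbb R^D$ whose $mD$ coefficients are algebraically independent over $\mathbb Q$. Every $X\subset\mathbb R^D$ with $1\le|X|\le D$ satisfies*
$$\Delta(X):=\sum_{i=1}^m\big(|X|-|\phi_i(X)|\big)\le13D(\log_2D)^2|X|.$$

*Proof.* Put $\Lambda=13D\log_2D$. We prove that $\Delta(X)\le\Lambda|X|\log_2|X|$. Let $X$ be a smallest counterexample, so that $|X|\ge2$. Put
$$V=\operatorname{span}(X-X),\qquad r=\dim V,\qquad V_i=\operatorname{span}\big((X-X)\cap\ker\phi_i\big).$$

Fix a basis of $V$ and a point $\bar x\in X$. Let $\mathbb F$ be the field generated by the coordinates of the basis vectors and by the coefficients of the vectors $x-\bar x$, $x\in X$, in this basis. Its transcendence degree is at most $2Dr$, and $X-X\subset\mathbb F^D$. The coefficients of $\phi_i$ satisfy $\dim V_i$ independent linear equations over $\mathbb F$. Comparing transcendence degrees gives $mD\le2Dr+\sum_i(D-\dim V_i)$, that is,
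$$\sum_i\dim V_i\le2Dr.\tag{3}$$

For a partition $\Pi$ of $X$, let $E(\Pi)=\sum_{Y\in\Pi}|Y|\log_2(|X|/|Y|)$. Let $\Pi\vee i$ be the finest common coarsening of $\Pi$ and the partition into level sets of $\phi_i$. Consider a block $Y'$ of $\Pi\vee i$ and the blocks $Y\in\Pi$ inside it. Apart from one largest block, all of them have $|Y|\le|Y'|/2$. Hence
$$\sum_{Y\subset Y'}|\phi_i(Y)|-|\phi_i(Y')|\le|Y'|-\max_{Y\subset Y'}|Y|\le\sum_{Y\subset Y'}|Y|\log_2\frac{|Y'|}{|Y|}.$$
For each $i$, the sets $\phi_i(Y')$ are disjoint. Summing over $Y'$ and $i$, and using the minimality of $X$, we obtain
$$\sum_i\big(E(\Pi)-E(\Pi\vee i)\big)\ge\Delta(X)-\sum_{Y\in\Pi}\Delta(Y)\ge\Lambda E(\Pi).\tag{4}$$
In particular, $\Lambda\le m$.

Start from the partition into singletons, for which $E\le D^2$. Coarsen it by $t=\lceil(m/\Lambda)\ln(2D^2)\rceil$ independent uniform indices $i_1,\dots,i_t$. By (4), the expected final value of $E$ is at most $1/2$. Every partition other than $\{X\}$ has $E\ge1$. So with probability at least $1/2$ the final partition is $\{X\}$, and in that case $V=V_{i_1}+\dots+V_{i_t}$.

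Taking expected dimensions and using (3), we get $r/2\le2Drt/m$. Therefore $\Lambda\le4D(1+\ln(2D^2))\le12D\log_2D$, a contradiction. $\square$

**Lemma 3.3.** *Let $Q\subset\mathbb R^d$ be nonempty, compact and convex. Let $Z\subset\mathbb R^d$ be finite, and let $f:Z\to\mathbb R^d$ satisfy $\langle f(q),q-z\rangle>\|f(q)\|^2$ for all $q\in Z$ and $z\in Q$. Then there is a continuous $0$-demicontractive $T$ with $Fix(T)=Q$ and $I-T=f$ on $Z$.*

*Proof.* Choose disjoint balls around the points $q\in Z$ on which $\langle f(q),y-z\rangle>\|f(q)\|^2$ for all $z\in Q$. These balls miss $Q$. Take continuous $[0,1]$-valued functions $\psi_q$ supported in them, with $\psi_q(q)=1$, and define
$$I-T=\sum_q\psi_qf(q)+\Big(1-\sum_q\psi_q\Big)(I-P_Q).$$
Convexity of $\|\cdot\|^2$ gives $\langle y-Ty,y-z\rangle\ge\|y-Ty\|^2$ for $z\in Q$. The left side is positive for $y\notin Q$, and $I-T$ vanishes on $Q$. $\square$

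**Theorem 3.4.** *Let $d\ge3$ and $\nu=\min\{m/\log^2m,\Gamma_d\}$. Then*
$$N_d(m,\varepsilon)\gtrsim m\nu,\qquad N_d^{\rm ran}(m,\varepsilon)\gtrsim\frac{m\nu}{\log(1/\varepsilon)}.$$
*Both bounds hold even if $\mathcal H_1$ is finite-dimensional, $U$ is a metric projection, and $T$ is continuous and $0$-demicontractive.*

*Proof.* Let $n$ be the largest multiple of $8$ not exceeding $c\nu$, where $c=c(d)>0$ is small. If $n<200$ and $\varepsilon_0$ is small, then $m$ is bounded, and it suffices to show that one evaluation is necessary. This follows by taking $U=A_i=I$ on $\mathbb R^d$ and $T\equiv\pm e_1$. So assume $n\ge200$.

*Step 1: the known data.* Since maps may be repeated, we can decrease $m$ by a factor of at most two and assume that $m=2ns$ with $s$ an integer. For small $c$ we have
$$72n\varepsilon^2\le1,\qquad13(n+2)\log_2^2(n+2)\le m/32,\tag{5}$$
and $e_d^\perp$ contains $2n$ unit vectors $v_j^\sigma$ ($1\le j\le n$, $\sigma=\pm1$) with pairwise inner products at most $1-40\varepsilon$. Choose unit vectors $w_j^\sigma$ orthogonal to $v_j^\sigma$ and $e_d$. Split $\{1,\dots,m\}$ into groups $I_j^\sigma$ of size $s$.

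Let $\mathcal H_1=\mathbb R^{n+2}$, with points $x=(\xi_0,\dots,\xi_{n+1})$. Let $U=P_C$, where
$$C=\{\tfrac12\}\times[-6\varepsilon,6\varepsilon]^n\times[0,\tfrac12].$$
By (5), $C$ lies in the unit ball. Choose forms $\phi_i$ as in Lemma 3.2 with $|\phi_i(x)-\xi_0|\le\|x\|/20$. For $i\in I_j^\sigma$, define
$$A_ix=\tfrac12\big[(\xi_0+\sigma\xi_j)v_j^\sigma+\varepsilon3^{-i}\phi_i(x)w_j^\sigma+\xi_{n+1}e_d\big].$$
Then $\|A_i\|\le1$.

Call $x$ a *candidate* if $\operatorname{dist}(x,C)\le\varepsilon$, and call the points $A_ix$ its *images*. Every $\varepsilon$-solution is a candidate. For a candidate $x$, an index $i\in I_j^\sigma$ and a pair $(j',\sigma')\ne(j,\sigma)$, we have
$$\big|\langle v_j^\sigma,A_ix\rangle-\tfrac14\big|\le4\varepsilon,\qquad\langle v_{j'}^{\sigma'},A_ix\rangle\le(\tfrac14+4\varepsilon)(1-40\varepsilon)+\varepsilon\le\tfrac14-5\varepsilon.\tag{6}$$
So the point $A_ix$ determines its *type* $(j,\sigma)$. Moreover $\phi_i(x)\in[\frac13,\frac23]$, and the intervals $3^{-i}[\frac13,\frac23]$ are disjoint. Hence the point $A_ix$ also determines $i$ and $\phi_i(x)$.

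An image $q$ of type $(j,\sigma)$ is *exposed* if $\langle v_j^\sigma,q\rangle\ge\frac14-\frac\varepsilon2$. For each $j$, every candidate has $s$ exposed images of one type $(j,\sigma)$: choose $\sigma$ with $\sigma\xi_j\ge0$.

*Step 2: few candidates can be tested.* Call a candidate *heavy* once at least $m/16$ of its images have been queried. Since its images are distinct, exactly $m/16$ of them have been queried at the moment it becomes heavy.

Suppose that $X$ is a set of $n/2$ heavy candidates, and let $X_i=\{x\in X:A_ix\text{ has been queried}\}$. By Lemma 3.2 and (5), the number of queries is at least
$$\sum_i|\phi_i(X_i)|\ge\sum_i|X_i|-\Delta(X)\ge\frac n2\Big(\frac m{16}-\frac m{32}\Big)=\frac{nm}{64}.$$
Fix a method that makes $N<nm/64$ queries. In each run, fewer than $n/2$ candidates become heavy.

*Step 3: the hidden operator.* The hidden data are a number $t\in[0,\frac14]$, signs $\omega\in\{\pm1\}^n$, and a finite set $S$ of exposed points whose types have the form $(j,\omega_j)$. Put
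$$x^*=(\tfrac12,-6\varepsilon\omega_1,\dots,-6\varepsilon\omega_n,2t)\in C,\qquad Q=\operatorname{conv}\{A_1x^*,\dots,A_mx^*\}.$$
By (6), each $z\in Q$ satisfies $z_d=t$ and $\langle v_j^{\omega_j},z\rangle\le\frac14-3\varepsilon$ for all $j$. With $\eta=(2n+2)^{-N}/800$, define
$$f(q)=\begin{cases}2\varepsilon v_j^{\omega_j},&q\in S\text{ of type }(j,\omega_j),\\ \eta e_d,&q\notin S,\ q_d\ge t,\\ -\eta e_d,&q\notin S,\ q_d<t.\end{cases}$$

We run the method with the answers $q-f(q)$. Over all hidden data, $f$ has only $2n+2$ possible values. So for each seed there are at most $(2n+2)^N$ possible queries and finitely many possible outputs. Let $Z$ be the finite set of all possible queries and all points $A_ix$ with $x$ a possible output, over all seeds.

Call $t$ *safe* for a seed if $|q_d-t|>\eta$ for every possible query $q$ of that seed. A uniformly distributed $t$ is unsafe with probability at most $1/100$.

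The hypothesis of Lemma 3.3 holds on $S\cup\{q\in Z:|q_d-t|>\eta\}$. Indeed, $\langle f(q),q-z\rangle$ is at least $5\varepsilon^2$ on $S$ and exceeds $\eta^2$ at the other points. We obtain an admissible $T$, independent of the seed, for which $x^*$ solves (1). If $t$ is safe, the run on $T$ is the run just described. It then fails unless its output is a candidate with no image in $S$.

*Step 4: deterministic methods.* Fix a safe $t$, and build $\omega$ and $S$ during the run. Whenever a candidate becomes heavy, choose an unqueried exposed image of it, of a type $(j,\sigma)$ such that $\omega_j$ is still unassigned. Put this image into $S$ and set $\omega_j=\sigma$. At the end, do the same for the output if it is a candidate that is not heavy.

At most $n/2$ signs are assigned in this way. So at each choice the candidate has at least $ns/2=m/4$ exposed images with unassigned $j$, and at most $m/16$ of them have been queried. The choice is therefore possible, and it changes no earlier answer. Assign the remaining signs arbitrarily. The method fails, so $N_d(m,\varepsilon)\ge nm/64$.

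*Step 5: randomized methods.* Put $p=64(\ln n)/m$, so that $ps\le1$. Suppose that $N\le n/(40p)$, which is less than $nm/64$. Choose $t$ and $\omega$ uniformly, and mark each exposed point of $Z$ with probability $p$, all independently. Let $S$ consist of the marked points whose types have the form $(j,\omega_j)$.

Fix the seed and $t$. When an exposed point of type $(j,\sigma)$ is queried, disclose whether it is marked. If it is marked, disclose $\omega_j$ as well. These disclosures determine the run. Conditionally on them, the undisclosed variables are independent with their original distributions. By Markov's inequality, the probability that more than $n/4$ signs are ever disclosed is at most $1/10$.

Consider the candidates that are possible outputs, and list them as they become heavy. At the end, append the output if it is an unlisted candidate. The list has at most $n/2$ entries.

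Condition on the history up to the listing of an entry, and suppose that at most $n/4$ signs have been disclosed. At most $ns/8$ images of the entry have been queried. Hence at most $n/4$ of its $n$ groups of exposed images are more than half queried. So there are at least $n/2$ indices $j$ for which $\omega_j$ is undisclosed and at least $s/2$ exposed images of one type $(j,\sigma)$ are unqueried.

Independently for these $j$, one of those images lies in $S$ with probability at least $\frac12(1-e^{-ps/2})\ge ps/8$. The entry therefore avoids $S$ with conditional probability at most $e^{-psn/16}=n^{-2}$.

By a union bound, the probability that $t$ is unsafe or that the output is a candidate avoiding $S$ is at most $\frac1{100}+\frac1{10}+\frac1n<\frac23$. Hence the method succeeds with probability less than $2/3$ for some fixed $(t,\omega,S)$. Thus $N_d^{\rm ran}(m,\varepsilon)\ge nm/(2560\ln n)$, and $n\le\varepsilon^{-2}$ completes the proof. $\square$

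We turn to the upper bounds. Let $F$ be as in Definition 2.1, and put
$$\delta=\tfrac{1-k}2\varepsilon,\qquad Q=Fix(T)\cap\mathbb B,\qquad K=\{(A_1x,\dots,A_mx):x\in Fix(U),\ \|x\|\le1\}.$$
The set $K\subset\mathbb B^m$ is known, compact and convex, and it meets $Q^m$. Call $y\in K$ *good* if $\|Fy_i\|\le\delta$ for all $i$. A good point yields an $\varepsilon$-solution.

We first use the standard technique of shallow cuts to decide whether $Q$ is thick or thin.

**Lemma 3.5.** *For $0<\rho\le1/2$, one can use $O(\log(1/\rho))$ evaluations either to establish that $Q$ contains a ball of radius $\rho/(4d^2)$, or to find a hyperplane within distance $d\rho$ of every point of $Q$.*

*Proof.* Maintain a convex body $W\supset Q$ with centroid $g$, starting from $\mathbb B$. If $g+\rho\mathbb B\not\subset W$, then $h_{W-g}(u)\le\rho$ for some unit vector $u$. By Lemma 2.2(ii), the hyperplane $g+u^\perp$ is as required.

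Otherwise, query the points $g\pm\frac\rho{4d}e_l$ for $1\le l\le d$. If all are fixed, their convex hull contains the required ball. If one is not, (2) gives a unit vector $u$ with
$$Q\subset W'=\{y\in W:\langle u,y-g\rangle\le\rho/(4d)\}.$$
The homothety with center $g-\rho u$ and ratio $(1+\frac1{4d})^{-1}$ maps $W'$ into $\{y\in W:\langle u,y-g\rangle\le0\}$. Hence $\operatorname{vol}W'\le e^{1/4}(1-1/e)\operatorname{vol}W\le0.82\operatorname{vol}W$. Replace $W$ by $W'$ and repeat. The process stops at the latest when $\operatorname{vol}W<\operatorname{vol}(\rho\mathbb B)$. $\square$

The next lemma treats thick sets. Its first procedure adapts the polytope approximations of [4, 13]. The bound nearly linear in $m$, and the idea of improving either an inner or an outer approximation at each query, are due to Dong et al. [11]. We give a short proof of the version needed here.

**Lemma 3.6.** *Let $\eta\in[0,1]$ and $\rho\in(0,\delta]$ be given, and suppose that $Q+\eta\mathbb B$ contains a ball of radius $\rho$. Call a query $q\in2\mathbb B$ accepted if $\|Fq\|\le\eta$, and let $G$ be the convex hull of the accepted queries. With $O(\min\{m,\delta^{-(d-1)/2}\}\log(1/\rho))$ evaluations one can ensure that $K$ meets $(G+\frac\delta2\mathbb B)^m$.*

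*Proof.* If $q$ is not accepted, (2) gives $Q+\eta\mathbb B\subset\{y:\langle Fq,y-q\rangle\le0\}$. For each $z\in Q$, shrinking the given ball towards $z$ produces a ball $B_z\subset(Q+\eta\mathbb B)\cap(z+\frac\delta4\mathbb B)$ of radius $\delta\rho/16$.

*First procedure.* Fix $w$ with $\|w\|=3$. Starting from $2\mathbb B$, repeatedly query the centroid $g$ of the current body. If $g$ is accepted, keep the part where $\langle g-w,y-g\rangle\le0$. Otherwise, keep the part where $\langle Fg,y-g\rangle\le0$.

By Lemma 2.2(i), some point of $B_{P_Qw}$ is discarded within $O(\log(1/\rho))$ steps. This can happen only at an accepted $g$, and $g$ is then closer to $w$ than the discarded point. Hence $\operatorname{dist}(w,G)\le\operatorname{dist}(w,Q)+\delta/4$.

Do this for all $w$ in a $\sqrt{\delta/2}$-net of the sphere of radius $3$, of size $O(\delta^{-(d-1)/2})$. For $z\in Q\setminus G$, write $z-P_Gz=au$ with $a>0$ and $\|u\|=1$. Some net point has the form $w=z+\lambda u+v$ with $\lambda\ge1$, $v\perp u$ and $\|v\|^2\le\delta/2$. Then
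$$a+\lambda\le\operatorname{dist}(w,G)\le\|w-z\|+\delta/4\le\lambda+\delta/2.$$
So $Q\subset G+\frac\delta2\mathbb B$, which suffices.

*Second procedure, for $m\le\delta^{-(d-1)/2}$.* Run the first procedure for a single $w$, so that $G\ne\emptyset$. Maintain two convex bodies $W$ and $V$, starting from $W_0=K+\frac\delta4\mathbb B^m$ and
$$V_0=\Big\{(u_i,b_i)_{i\le m}\in(2\mathbb B\times[-3,3])^m:\ \sum_i(\langle u_i,y_i\rangle-b_i)\ge0\text{ for all }y\in W_0\Big\}.$$
Let $g$ and $(\bar u_i,\bar b_i)_i$ be their centroids. Some $i$ satisfies $\langle\bar u_i,g_i\rangle\ge\bar b_i$; query this $g_i$. If it is accepted, intersect $V$ with $\{b_i\ge\langle u_i,g_i\rangle\}$. Otherwise, intersect $W$ with $\{\langle Fg_i,y_i-g_i\rangle\le0\}$. In either case, one of the two volumes is multiplied by at most $1-1/e$.

For $z\in K\cap Q^m$, the body $W$ always contains $\prod_iB_{z_i}$. Hence $\operatorname{vol}W\ge(\delta\rho/32)^{md}\operatorname{vol}W_0$.

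As long as $K$ misses $(G+\frac\delta2\mathbb B)^m$, separation gives vectors $u_i$ with $\sum_i\|u_i\|=1$ and
$$\sum_i\langle u_i,y_i\rangle\ge\sum_ih_G(u_i)+\delta/4\quad\text{for all }y\in W_0.$$
Put $\zeta=\delta/(20m)$. Every tuple with $\|u_i'-u_i\|\le\zeta$ and $b_i'-h_G(u_i)\in[2\zeta,3\zeta]$ lies in $V_0$ and satisfies $b_i'\ge h_G(u_i')$. It therefore lies in $V$, so $\operatorname{vol}V\ge(\zeta/6)^{m(d+1)}\operatorname{vol}V_0$. The goal is thus reached after $O(m\log(m/\rho))=O(m\log(1/\rho))$ queries. $\square$

For thin sets we use an entropy potential at several scales. Related entropy bounds appear in online regression [12, 14]. Here each trial point must belong to $K$, and the feedback is one-sided.

**Lemma 3.7.** *Suppose that $Q$ lies within distance $\delta/16$ of a known hyperplane. A good point can be found with $O(m\delta^{-(d-2)/2})$ evaluations if $d\ge5$, and with $O(m\delta^{-1}\log(1/\delta))$ evaluations if $d=4$.*

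*Proof.* Let $\mathcal C$ be the family of compact convex sets $M\subset\mathbb B$ that lie within $\delta/16$ of the hyperplane and satisfy $K\cap M^m\ne\emptyset$. Fix $y(M)\in K\cap M^m$ for each of them. Note that $Q\in\mathcal C$.

Put $r_j=2^{-j}$ for $0\le j\le J$, where $\delta/4<r_J\le\delta/2$. Apply Lemma 2.3, at scale $r_j/2$, to the projections of these sets onto the hyperplane. This partitions $\mathcal C$ into $\exp(O(r_j^{-(d-2)/2}))$ classes of diameter at most $r_j$. For a finitely supported probability $\mu$ on $\mathcal C$, let $\mu_j$ be the induced distribution on these classes. With $H$ denoting Shannon entropy, put
$$\Phi(\mu)=\sum_{j=0}^Jr_jH(\mu_j).$$

We maintain a subfamily of $\mathcal C$ that contains $Q$. In each round, choose $\mu$ to maximize $\Phi$ over the finitely supported probabilities on this subfamily. The maximum exists because the attainable tuples $(\mu_j)_j$ form a polytope. Query all components of $y=\sum_M\mu(M)y(M)\in K$.

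If $y$ is not good, choose $i$ with $\|Fy_i\|>\delta$, and put $u=Fy_i/\|Fy_i\|$ and $b=\langle u,y_i\rangle-\delta$. By (2), $-1\le h_Q(u)\le b$. Discard every $M$ with $h_M(u)>b$.

The function $g(M)=h_M(u)-b$ is at most $2$ and has $\mu$-mean at least $\delta$. Put $\gamma_j=\mu\{g>r_j\}$. Since $g\le r_J+\sum_jr_j\mathbf 1_{\{g>r_j\}}$, we have $\sum_jr_j\gamma_j\ge\delta/2$. If $g(M)>r_j$, then the whole class of $M$ at level $j$ is discarded. So the surviving classes have $\mu_j$-mass at most $1-\gamma_j$.

Let $\mu'$ be the next maximizer. The derivative of $\Phi$ at $\mu$ towards $\mu'$ is nonpositive. This forces $\operatorname{supp}\mu_j'\subset\operatorname{supp}\mu_j$, since otherwise the derivative is $+\infty$. It also gives
$$-\sum_jr_j\sum_a\mu_j'(a)\ln\mu_j(a)\le\Phi(\mu),$$
where $a$ runs over the classes. By Jensen's inequality,
$$\Phi(\mu)-\Phi(\mu')\ge\sum_jr_j\sum_a\mu_j'(a)\ln\frac{\mu_j'(a)}{\mu_j(a)}\ge-\sum_jr_j\ln(1-\gamma_j)\ge\frac\delta2.$$
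Since $0\le\Phi\lesssim\sum_{j\le J}2^{j(d-4)/2}$, there are $O(\delta^{-1}\sum_{j\le J}2^{j(d-4)/2})$ rounds. Each costs $m$ evaluations. $\square$

**Theorem 3.8.** *For $d\ge5$,*
$$N_d(m,\varepsilon)\lesssim m\min\{m\log(1/\varepsilon),\Gamma_d\}.$$
*For $d=4$, the same bound holds with $\Gamma_4\log(1/\varepsilon)$ in place of $\Gamma_4$.*

*Proof.* Apply Lemma 3.5 with $\rho=\delta/(16d)$. If it finds a hyperplane, use Lemma 3.7. Otherwise, use Lemma 3.6 with $\eta=0$, at a cost of $O(m\log(1/\varepsilon))$. In that case $G\subset Fix(T)$, so every point of $K\cap(G+\frac\delta2\mathbb B)^m$ is good. Together with Proposition 3.1, this proves the bounds that involve $\Gamma_d$.

For the remaining bound, run the center of gravity method on $K+\frac\delta4\mathbb B^m$. At the centroid $g$, choose $y\in K$ with $\|y_i-g_i\|\le\delta/4$ for all $i$, and query its components. If some $\|Fy_i\|>\delta$, keep the half-space $\{y':\langle Fy_i,y_i'-g_i\rangle\le0\}$. By (2), it contains $z+\frac\delta4\mathbb B^m$ for every $z\in K\cap Q^m$. By Lemma 2.2(i), a good point appears within $O(m\log(1/\delta))$ rounds. $\square$

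**Corollary 3.9.** *Let $m\ge\varepsilon^{-3}$. Then*
$$N_d(m,\varepsilon)\asymp m\varepsilon^{-2}\quad(d\ge6),\qquad N_5(m,\varepsilon)\asymp m\varepsilon^{-3/2},$$
$$m\varepsilon^{-1}\lesssim N_4(m,\varepsilon)\lesssim m\varepsilon^{-1}\log(1/\varepsilon).$$
*In this range, the Mann bound has optimal order among deterministic methods if and only if $d\ge6$.*

*Proof.* Combine Theorems 3.4 and 3.8. For $d\le3$, replacing $A_i$ by $(A_i,0)$ and $T$ by $T\times I$ shows that $N_d\le N_4$. $\square$

For strictly pseudocontractive operators, sharing $T$ makes the cost bounded in $m$.

**Theorem 3.10.** *Let $d\ge2$ and suppose that $T$ is known to be $k$-strictly pseudocontractive. A deterministic method finds an $\varepsilon$-solution with $O(\min\{m,\varepsilon^{-(d-1)/2}\}\log(1/\varepsilon))$ evaluations.*

*Proof.* Apply Lemma 3.6 with $\eta=\rho=\delta^2/36$. Let $y=\sum_l\lambda_lq_l$ be a convex combination of accepted queries. Then
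$$\sum_l\lambda_l\|Fy-Fq_l\|^2\le\sum_l\lambda_l\langle Fy-Fq_l,y-q_l\rangle=-\sum_l\lambda_l\langle Fq_l,y-q_l\rangle\le4\eta.$$
Hence $\|Fy\|\le\eta+2\sqrt\eta\le\delta/2$ on $G$. Since $F$ is nonexpansive, every point of $K\cap(G+\frac\delta2\mathbb B)^m$ is good. $\square$

## 4. Examples

The first example shows that Theorem 3.10 is optimal up to its logarithm, even when $U$ and $T$ are metric projections, as in [17].

**Example 4.1.** Let $d\ge2$, $R=\frac14+3\varepsilon$ and $n=\min\{\lfloor m/2\rfloor,\lfloor c\varepsilon^{-(d-1)/2}\rfloor\}$. For a unit vector $v_l$, the cap
$$D_l=\{y\in R\mathbb B:\langle v_l,y\rangle>\tfrac14-3\varepsilon\}$$
lies within $\sqrt{12R\varepsilon}$ of $Rv_l$. So for small $c$ there are $2n$ disjoint caps $D_1,\dots,D_{2n}$. On $\mathbb R^2$, take $U=P_C$ with $C=\{\frac12\}\times[-6\varepsilon,6\varepsilon]$, and put
$$A_l(\xi_0,\xi_1)=\tfrac12\big(\xi_0+(-1)^l\xi_1\big)v_l,$$
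repeating maps if $m>2n$. Let $T_l$ be the projection onto $R\mathbb B\setminus D_l$. The point $(\frac12,-6\varepsilon(-1)^l)$ solves (1) for $T=T_l$.

Suppose that a deterministic method makes fewer than $n$ queries. Answer them by $P_{R\mathbb B}$, and let $x=(\xi_0,\xi_1)$ be the output. At least $n$ indices satisfy $(-1)^l\xi_1\ge0$, and for one of them $D_l$ contains no answer. Then $T_l$ gives the same answers. If $\|x-Ux\|\le\varepsilon$, we have $\langle v_l,A_lx\rangle\ge\frac14-\frac\varepsilon2$, so $\|(I-T_l)A_lx\|\ge5\varepsilon/2$. Thus at least $n\gtrsim\min\{m,\varepsilon^{-(d-1)/2}\}$ evaluations are necessary.

The second example shows that continuity in Theorem 3.4 cannot be strengthened to a Lipschitz bound independent of $m$.

**Example 4.2.** Suppose that $I-T$ has a known Lipschitz constant $L\ge1$. Evaluating $T$ on an $\varepsilon/(2L)$-net of $\mathbb B$ determines $\|y-Ty\|$ on $\mathbb B$ to within $\varepsilon/2$. Some $y\in K$ has all its estimated residuals at most $\varepsilon/2$, and any such $y$ yields an $\varepsilon$-solution. The cost is $O((L/\varepsilon)^d)$ for every $m$.

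## 5. Conclusion

For the normalized GSCFP with $m\ge\varepsilon^{-3}$ linear maps, the Mann bound $m\varepsilon^{-2}$ has optimal deterministic order exactly when the shared demicontractive operator acts in dimension at least six. For fixed $d\ge4$ and all $m\ge2$, our bounds determine the number of evaluations up to powers of $\log(1/\varepsilon)$. For $d=3$ and $m\ge\varepsilon^{-3}$, they only place the exponent of $1/\varepsilon$ between $1/2$ and $1$. The methods that beat the Mann bound save evaluations of $T$, and we make no claim about their arithmetic cost.
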